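\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\newcommand{\st}{\text{ subject to }}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\id}{id}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[lem]{Example}

\title{The Sampling Rates of Soft Recovery}
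\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Soft recovery} is the task of finding one large atom of a signal whose remainder need not be sparse. For bounded isotropic measurements, Flinth proved that atomic norm minimization finds an atom of relative weight $\eps$ from order $\eps^{-2}\log n$ measurements, and raised the question of a linear rate. We determine the exponent of $1/\eps$ for three classes of decoders. It is $2$ for decoders that depend only on the solution set of $Av=b$, a class containing the constrained minimization of every regularizer. It is $3/2$ for penalized least squares with the best possible penalty, convex or not, when a small model error is allowed. Without restrictions on the decoder it is $1$. The upper bounds hold for every finite dictionary. For basis pursuit, we show that $\eps^{-2}\log n$ is sharp up to constants already for uniformly random Fourier samples. It follows that basis pursuit with such samples is not $\ell_2$-instance optimal in probability, even for one-term approximation.
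\end{abstract}

\section{Introduction}

The basic method of compressed sensing is to pick, among all signals that explain the data, the one that is cheapest to build from a given dictionary $\Phi=(\vphi_l)_{l=1}^N$. If $\norm{v}_\calA$ denotes the least $\ell_1$-norm of a coefficient vector that synthesizes $v$, and $b=Av_0$ consists of $m$ linear measurements, the method is \emph{atomic norm minimization} \cite{CRPW}:
\begin{align*}
\min_v \norm{v}_\calA \st Av=b. \tag{$\calP_\calA$}
\end{align*}
For an orthonormal dictionary this is basis pursuit. Under the usual incoherence assumptions, it recovers an $s$-sparse signal from order $s\log N$ random measurements \cite{CP}.

Many signals are far too complex to be recovered in full, but contain a few atoms that stand out. Flinth \cite{Flinth} developed a theory of \emph{soft recovery} for this situation. His guarantees concern one atom at a time, and they depend on the share $\eps$ of the atomic norm which that atom carries, rather than on the sparsity of the signal. For measurements that are isotropic and incoherent to a pair of orthonormal bases, his result \cite[Proposition 4.1]{Flinth} says that $(\calP_\calA)$ detects the atom once $m\gtrsim \eps^{-2}\log N$.

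A signal made of $1/\eps$ atoms of weight $\eps$ is recovered exactly from order $\eps^{-1}\log N$ measurements. Flinth therefore remarked that his bound is presumably not optimal, and that one would like the dependence to be linear \cite[Remark 4.2]{Flinth}. This leads to the following question.
\begin{quote}
How many random measurements does it take to find an atom of relative weight $\eps$, if nothing is assumed about the rest of the signal? Does atomic norm minimization, or some other variational method, attain this number?
\end{quote}
We show that the optimal number is linear in $1/\eps$, and that neither constrained minimization nor penalized least squares attains it, whatever regularizer is used.

\subsection{Main Results}

Let $\norm{v_0}_\calA\leq 1$. We ask a decoder to output $v_*$ with $\abs{\sprod{v_*-v_0,\vphi_l}}\lesssim\eps$. For an orthonormal dictionary, this is the error in the $l$-th coefficient. The measurements are independent, isotropic and bounded on the atoms, as in \cite{CP,Flinth}. Up to a factor $\log N$, the number of measurements that is necessary and sufficient in this setting is as follows.

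\begin{center}
\begin{tabular}{lccc}
Decoder & Rate & Lower bound & Upper bound\\ \hline
Function of the set $\{v : Av=b\}$ & $\eps^{-2}$ & Theorem \ref{th:set} & Proposition \ref{prop:quadratic}\\
Minimizer of $\norm{Av-b}^2+f(v)$ & $\eps^{-3/2}$ & Theorem \ref{th:plsLower} & Theorem \ref{th:plsUpper}\\
Arbitrary & $\eps^{-1}$ & Proposition \ref{prop:linearLower} & Theorem \ref{th:linear}
\end{tabular}
\end{center}

The first row concerns exact data. It covers $\min f(v)$ subject to $Av=b$ for every function $f$, and also iteratively reweighted versions of such programs. In the second row, $f$ is again arbitrary: it need not be convex or continuous, and it may be tailored to $m$, to $\eps$ and to the law of the measurements. The lower bound in this row uses a model error of variance at most $\eps$ which is uncorrelated with the measurement vectors. The upper bounds in the last two rows tolerate such an error. All three upper bounds hold for every finite dictionary, however coherent.

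For $(\calP_\calA)$ itself, the obstruction is already present in the most classical setting of compressed sensing. Theorem \ref{th:fourier} shows that with $m\leq n^{1/10}$ uniformly random samples of a Fourier transform of size $n$, basis pursuit can miss a coefficient of size $\sqrt{\log n/m}$. This has two consequences.
\begin{itemize}
\item The number of measurements in Flinth's component separation theorem is optimal up to a constant (Corollary \ref{cor:sep}).
\item Basis pursuit with random Fourier samples is not $\ell_2$-instance optimal in probability. Its error can exceed the best one-term approximation error by a factor of order $\sqrt{\log n}$ (Corollary \ref{cor:instance}). The coefficient that it misses can carry almost all of the energy of the signal.
\end{itemize}

\subsection{Related work}

If one matrix has to work for all signals simultaneously, order $\eps^{-2}$ measurements are known to be necessary for estimating every coefficient to within $\eps\norm{v_0}_1$ \cite{NNW}. Such bounds choose the signal after the measurements. In all of our lower bounds the signal is fixed first. For a fixed signal and Fourier samples, iterative algorithms reach the linear rate up to logarithms \cite{NSW}; see \cite{CL} for recent progress on sparse Fourier transforms. The decoder of Theorem \ref{th:linear} is the standard sample-splitting correction, and we include it to complete the comparison for general dictionaries. The main contributions of this paper are Theorems \ref{th:set}, \ref{th:plsLower} and \ref{th:fourier}, together with the matching exponent in Theorem \ref{th:plsUpper}.

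Instance optimality in probability was introduced in \cite{CDD}. It was proved for basis pursuit with Gaussian matrices in \cite{Woj}, and with Bernoulli and other subgaussian matrices in \cite{DPW}. For bounded orthonormal systems, the bounds of \cite{BA} on robustness to unknown errors lose polylogarithmic factors. We know of no earlier proof that instance optimality fails for uniform Fourier sampling. Indicators of subgroups, which we use for this, are a familiar source of hard examples \cite{BLLMR}, and we combine them with classical Riesz products.

Theorem \ref{th:set} is related to the observation of Robins and Ritov \cite{RR} that a procedure which ignores known sampling weights can lose the parametric rate. Its proof adds truthful measurements, as a monotone adversary does in \cite{MPW}, and it matches Poisson mixtures, as is done for estimating the unseen in \cite{WY}.

The effect behind Theorem \ref{th:plsLower} is the bias caused by fitting many nuisance parameters \cite{NS}. For ordinary least squares in a misspecified model, this bias has the order of the dimension divided by the sample size \cite{CKR}. We show that no penalty removes it, using an integration by parts similar to that in the van Trees inequality \cite{GL}. A different barrier, for convex penalties, Gaussian designs and squared error, is proved in \cite{CM}. Our upper bound uses the $\ell_p$-penalty of \cite{Kol} and the stability method of \cite{BE,FV}.

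\subsection{Organization of the Paper}

Section \ref{sec:setting} fixes the setting and recalls the quadratic guarantee. The three sampling rates are established in Section \ref{sec:main}. Section \ref{sec:fourier} treats basis pursuit with uniform Fourier samples and its consequences. Two technical proofs are collected in Section \ref{sec:proofs}.

\section{Atomic Norms and Random Measurements} \label{sec:setting}

Let $\calH$ be a finite-dimensional real or complex Hilbert space, with inner product linear in the first argument. A \emph{dictionary} is a family $\Phi=(\vphi_l)_{l=1}^N$ of unit vectors, with $N\geq 3$. We write $Dc=\sum_l c_l\vphi_l$ and
\[
\norm{v}_\calA=\inf\{\norm{c}_1 : Dc=v\},\qquad \norm{v}_\calA^*=\max_l\abs{\sprod{v,\vphi_l}}.
\]
Throughout, $0<\eps\leq1$, logarithms are natural, and $C$ denotes absolute constants.

\begin{defi}
A random vector $X\in\calH$ is an \emph{$M$-ensemble} if $\E XX^*=\id$ and $\norm{X}_\calA^*\leq M$ almost surely. A random scalar $z$ is a \emph{model error of level $\eps$} if $\abs{z}^2\leq\eps$ and $\E[\overline{z}\sprod{v,X}]=0$ for all $v\in\calH$.
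\end{defi}

Necessarily $M\geq1$. Given independent copies $(X_j,z_j)_{j=1}^m$ of $(X,z)$, we put $Av=(\sprod{v,X_j})_{j=1}^m$ and $b=Av_0+(z_j)_{j=1}^m$. The data are \emph{exact} if $z=0$. A model error appears, for instance, when the measured signal has a small component orthogonal to the span of the dictionary. A \emph{decoder} is a measurable map from the data $(A,b)$ to $\calH$. It may depend on $\Phi$, $m$ and $\eps$.

\begin{example} \label{ex:fourier}
Let $G$ be an abelian group of order $n$, let $\calH=L^2(G)$ with the uniform probability measure, and let $\Phi$ be the set of characters. Then $\norm{v}_\calA$ is the $\ell_1$-norm of the Fourier coefficients of $v$. Draw $t\in G$ according to probabilities $q(t)\geq 1/(M^2n)$, and define $X$ by
\[
\sprod{v,X}=v(t)/\sqrt{nq(t)}.
\]
This is an $M$-ensemble, known as variable-density Fourier sampling. Uniform sampling has $M=1$.
\end{example}

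Correlations with atoms determine coefficients up to the coherence $\kappa=\max_{k\neq l}\abs{\sprod{\vphi_k,\vphi_l}}$. Indeed,
\begin{align}
\abs{c_l-\sprod{Dc,\vphi_l}}\leq\kappa\norm{c}_1. \label{eq:coherence}
\end{align}
Suppose that $v_0$ and $v_*$ have decompositions of $\ell_1$-norm at most one, and that $\abs{\sprod{v_*-v_0,\vphi_l}}\leq\eps$. If the $l$-th coefficient of $v_0$ exceeds $\eps+2\kappa$ in modulus, then $\vphi_l$ occurs in the decomposition of $v_*$. This is soft recovery in the sense of \cite{Flinth}. The following well-known argument gives the quadratic rate.

\begin{prop} \label{prop:quadratic}
Let $X$ be an $M$-ensemble, let $\norm{v_0}_\calA\leq1$, and let the data be exact. If $m\geq CM^2\eps^{-2}\log(N/\delta)$, then with probability at least $1-\delta$ every solution $v_*$ of $(\calP_\calA)$ obeys $\norm{v_*-v_0}_\calA^*\leq\eps$.
\end{prop}

\begin{proof}
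The variables $\sprod{\vphi_k,X_j}\sprod{X_j,\vphi_l}$ have mean $\sprod{\vphi_k,\vphi_l}$, modulus at most $M^2$ and variance at most $M^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $\norm{(\id-\frac1mA^*A)\vphi_l}_\calA^*\leq\eps/2$ for all $l$. The vector $h=v_*-v_0$ satisfies $Ah=0$ and $\norm{h}_\calA\leq2$. Hence $\abs{\sprod{h,\vphi_l}}=\abs{\sprod{h,(\id-\frac1mA^*A)\vphi_l}}\leq\eps$.
\end{proof}

\section{Three Sampling Rates} \label{sec:main}

\subsection{Decoders That Only See the Solution Set}

Call a decoder \emph{set-based} if its output depends only on the affine space $\{v:Av=b\}$. In Example \ref{ex:fourier}, this space is determined by the set of sampled points and the values of $v_0$ on it. It does not record the weights, or how often a point was drawn. We use this to hide a small number of extra sampling points among uniformly random ones.

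\begin{theo} \label{th:set}
Let $m$ be larger than an absolute constant, let $G$ be an abelian group of order $n=2^d\geq m$, and fix a set-based decoder. There are probabilities $q(t)\geq 1/(128n)$ and a real signal $v_0\in L^2(G)$ with
\[
\norm{v_0}_\calA\leq1,\qquad \abs{\sprod{v_0,\one}}\geq\frac1{2\sqrt m},
\]
such that the following holds. Given $m$ exact Fourier samples drawn according to $q$, the output $v_*$ satisfies $\sprod{v_0,\one}\cdot\re\sprod{v_*,\one}\leq0$ with probability at least $2/5$.
\end{theo}

\begin{proof}
Let $K$ be the power of two with $m/64<K\leq m/32$, and let $U$ be a subgroup of index $K$. We choose $v_0$ and $q$ at random.

Independently for each coset $\gamma\neq U$, draw a Poisson variable $a_\gamma$ of mean one, and place $a_\gamma$ \emph{marks} at independent uniform points of $\gamma$. Let $\eta$ be an independent uniform sign, and put
\[
v_0=\eta K^{-1/2}(-1)^{a_\gamma}\ \text{ on }\gamma\neq U,\qquad v_0=0\ \text{ on }U.
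\]
This function is constant on cosets, so it has at most $K$ nonzero Fourier coefficients. Thus $\norm{v_0}_\calA\leq\sqrt K\norm{v_0}\leq1$. Define a measure on $G$ by
\[
\mu(t)=\frac K{2n}+(\log2)\cdot\#\{\text{marks at }t\}.
\]
Since $\E(-1)^{a_\gamma}=e^{-2}>1/8$, the event
\[
\calG=\Big\{\sum_\gamma a_\gamma\leq2K,\quad \sum_\gamma(-1)^{a_\gamma}\geq K/8\Big\}
\]
has probability $1-o(1)$ as $m\to\infty$. On $\calG$ we have $\eta\sprod{v_0,\one}\geq 1/(8\sqrt K)\geq1/(2\sqrt m)$ and $\mu(G)\leq0.06\,m$. There we set $q=\mu/m+(1-\mu(G)/m)\delta_0$, so that $q(t)\geq1/(128n)$.

A binomial variable with parameters $(m,p)$ is within total variation distance $p$ of a Poisson variable of mean $mp$ \cite{BH}. Apply this to the number of samples that come from the component $\mu/m$ of $q$. On $\calG$, the set of sampled points is then within total variation distance $0.06+0.06^m$ of the set $S$ which consists of $0$ and the points of a Poisson process of intensity $\mu$. The set $S$ is defined also outside $\calG$. We claim that $(S,v_0|_S)$ is independent of $\eta$.

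The Poisson process hits each mark independently with probability $1/2$. In addition, it places a Poisson number, of mean $1/2$, of uniform points in each coset. Let $J_\gamma$ be the number of hit marks in $\gamma$ plus the number of these additional points. Given $\eta$ and all $a_\gamma$ and $J_\gamma$, the set $S\cap\gamma$ is the range of $J_\gamma$ independent uniform points of $\gamma$. The coset $U$ carries no information. So the conditional law of $(S,v_0|_S)$ depends only on the pairs
\begin{align}
\big(J_\gamma,\ \eta(-1)^{a_\gamma}\one_{J_\gamma>0}\big),\qquad\gamma\neq U. \label{eq:pairs}
\end{align}
Given $\eta$, these pairs are independent. Moreover, for $u\in[0,1]$,
\[
\E\big[(-1)^{a_\gamma}u^{J_\gamma}\big]=e^{(u-1)/2}\,\E\Big(-\frac{1+u}2\Big)^{a_\gamma}=e^{(u-1)/2}e^{-(1+u)/2-1}=e^{-2}.
\]
The result does not depend on $u$. Hence $\E[(-1)^{a_\gamma}\one_{J_\gamma=j}]=0$ for every $j\geq1$, which means that the sign $(-1)^{a_\gamma}$ is uniform given $J_\gamma=j$. The law of \eqref{eq:pairs} is therefore the same for both values of $\eta$, and the claim follows.

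When run on $(S,v_0|_S)$, the decoder thus has $\eta\re\sprod{v_*,\one}\leq0$ with probability at least $1/2$. For samples from $q$, this event and $\calG$ occur together with probability at least $1/2-0.06-o(1)>2/5$. Some realization of $(v_0,q)$ in $\calG$ then has the stated property.
\end{proof}

Thus no set-based decoder determines even the sign of a coefficient of size $\eps$ from order $\eps^{-2}$ measurements with a small constant, uniformly over the $12$-ensembles. Proposition \ref{prop:quadratic} shows that $(\calP_\calA)$ is optimal in this class up to the logarithm.

\subsection{Penalized Least Squares}

A decoder that does see the weights of the equations is
\begin{align*}
\min_v\ \norm{Av-b}^2+f(v). \tag{$\calP_f$}
\end{align*}
Here $f:\calH\to\R\cup\{\infty\}$ is any function. We assume only that the minimum is finite and attained for all data, and that the decoder returns a minimizer.

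To be accurate at level $\eps$, the decoder must fit about $1/\eps$ coefficients. For ordinary least squares, fitting $K$ coefficients in the presence of a model error of size $\zeta$ can bias another coefficient by $\zeta K/m$. With $K\approx1/\eps$ and $\zeta=\sqrt\eps$, this is below $\eps$ only if $m\gtrsim\eps^{-3/2}$. The next theorem shows that no penalty avoids this bias. Its proof differentiates the optimal value of $(\calP_f)$ with respect to the signal, which is possible however irregular $f$ is.

\begin{theo} \label{th:plsLower}
Let $m$ be larger than an absolute constant, let $\eps=m^{-2/3}/100$, and let $\Phi$ be the standard basis of $\R^n$ with $n\geq m^{2/3}+1$. There is a $\sqrt3$-ensemble with the following property. For every decoder of the form $(\calP_f)$ there are a signal with $\norm{v_0}_1\leq1$, a model error of level $\eps$ and an atom $\vphi$ such that
\[
\E\abs{\sprod{v_*-v_0,\vphi}}^2>\eps^2.
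\]
\end{theo}

\begin{proof}
Let $K$ be the power of two with $m^{2/3}/2<K\leq m^{2/3}$, so that $K\eps\leq1/100$. Put $\zeta=\sqrt\eps$ and $a=\sqrt{3/2}$. Write $\R^n=\R\oplus\R^K\oplus\R^{n-K-1}$, and let $u_1,\dots,u_K$ be an orthonormal basis of $\R^K$ with entries $\pm K^{-1/2}$.

Draw $\tau\in\{1,-1,0\}$, $t\in\{1,\dots,K\}$, $w\in\{\pm1\}$ and $Y\in\{\pm1\}^{n-K-1}$ independently and uniformly. For a fixed $\eta\in\{\pm1\}$, set
\[
X=\begin{cases}(a,\ \sqrt{3K}\,\eta w\,u_t,\ 0)&\text{if }\tau=1,\\ (a,\ 0,\ 0)&\text{if }\tau=-1,\\ (0,\ 0,\ \sqrt3\,Y)&\text{if }\tau=0,\end{cases}\qquad\quad z=\eta\zeta\tau.
\]
Then $X$ is a $\sqrt3$-ensemble whose law does not depend on $\eta$, and $z$ is a model error of level $\eps$. We couple the two experiments $\eta=\pm1$ by using the same variables $(\tau_j,t_j,w_j,Y_j)_{j=1}^m$. We consider the signals
\[
v_0=\Big(s,\ \sum_ty_tu_t,\ 0\Big),\qquad 0\leq s\leq\tfrac12,\quad\abs{y_t}\leq\theta:=\tfrac1{2K}.
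\]
They satisfy $\norm{v_0}_1\leq\frac12+K\theta=1$.

For $v\in\R^n$, let $h_0$ be the first coordinate of $v-v_0$, and let $h_1,\dots,h_K$ be its coordinates along $u_1,\dots,u_K$. Let $m'$ be the number of $j$ with $\tau_j\neq0$, and let $T=\sum_j\tau_j$. Let $I_t=\{j:\tau_j=1,\ t_j=t\}$, $m_t=\abs{I_t}$ and $\xi_t=\sqrt{3K}\sum_{j\in I_t}w_j$. Expanding the squares gives
\begin{align}
\norm{Av-b}^2=a^2m'h_0^2-2\eta a\zeta Th_0+\sum_{t=1}^K\big(3Km_th_t^2+2(\eta ah_0-\zeta)\xi_th_t\big)+R(v), \label{eq:loss}
\end{align}
where $R(v)$ does not depend on $s$, $y$, $\eta$ or the signs $w_j$.

Let $V^\eta$ be the optimal value of $(\calP_f)$. From now on, $h$ refers to the minimizer $v=v_*$ in the experiment under consideration. For fixed measurements, $V^\eta-\norm{Av_0}^2$ is a finite infimum of affine functions of $v_0$. It is therefore concave, and $V^\eta$ is locally Lipschitz in $(s,y)$. The objective at a fixed minimizer touches $V^\eta$ from above. So, wherever the derivatives exist,
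\begin{align}
\partial_{y_t}V^\eta&=-2\big(3Km_th_t+(\eta ah_0-\zeta)\xi_t\big), \label{eq:dy}\\
\partial_sV^\eta&=-2\Big(a^2m'h_0-\eta a\zeta T+\eta a\sum_t\xi_th_t\Big). \label{eq:ds}
\end{align}

Suppose that the theorem fails. Then, for both values of $\eta$ and every fixed $(s,y)$,
\begin{align}
\E h_0^2\leq\eps^2,\qquad\sum_{t=1}^K\E h_t^2\leq K\eps^2. \label{eq:accurate}
\end{align}
Now draw $s$ uniformly from $[0,\frac12]$, and draw the $y_t$ independently from the density $p(y)=\theta^{-1}\cos^2(\pi y/2\theta)$ on $[-\theta,\theta]$. Its score $\psi=-p'/p$ has $\E\psi^2=\pi^2/\theta^2=(2\pi K)^2$. Expectations below include this randomness unless the signal is said to be fixed.

\medskip
{\bf Step 1:} We show that, for both values of $\eta$,
\begin{align}
\E\sum_t\xi_th_t\geq\zeta K/2. \label{eq:overfit}
\end{align}
Put $Z_t=\abs{\eta ah_0-\zeta}\abs{h_t}$ and let $j\in I_t$. By \eqref{eq:loss}, flipping $w_j$ changes the objective at a fixed $v$ by $4\sqrt{3K}\abs{\eta ah_0-\zeta}\abs{h_t}$ in modulus. Hence it changes $V^\eta$ by at most $4\sqrt{3K}$ times the larger of the two values of $Z_t$. If $\E_j$ denotes the average over $w_j$ alone, this gives
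\[
\abs{\E_j[w_jV^\eta]}\leq4\sqrt{3K}\,\E_jZ_t.
\]
Let $\omega_t=\xi_t/(3Km_t)$, with $\omega_t=0$ if $m_t=0$. We integrate by parts in $y_t$, noting that $p(\pm\theta)=0$, and then sum the last bound over $j\in I_t$:
\[
\abs{\E[\omega_t\,\partial_{y_t}V^\eta]}=\abs{\E[\omega_t\psi(y_t)V^\eta]}\leq4\,\E[\abs{\psi(y_t)}Z_t].
\]
Apply the Cauchy--Schwarz inequality, first for a fixed signal and then over the signal. Since $a\eps+\zeta\leq2\zeta$, the right side is at most $16\pi\zeta K(\E h_t^2)^{1/2}$. By \eqref{eq:accurate}, $\sum_t(\E h_t^2)^{1/2}\leq K\eps\leq1/100$. Inserting \eqref{eq:dy} and summing over $t$, we obtain
\[
\Big\vert\,\E\sum_t\xi_th_t+\E\sum_t(\eta ah_0-\zeta)\omega_t\xi_t\,\Big\vert\leq\frac{8\pi}{100}\zeta K\leq0.26\,\zeta K.
\]
The variable $\omega_t\xi_t$ has second moment at most $3$. Its mean is $\mathbb P(m_t\geq1)=1-(1-\frac1{3K})^m$, which exceeds $0.9$ for large $m$. Therefore
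\[
\E\sum_t\xi_th_t\geq0.9\,\zeta K-3\eps K-0.26\,\zeta K,
\]
and \eqref{eq:overfit} follows for large $m$.

\medskip
{\bf Step 2:} By \eqref{eq:ds}, \eqref{eq:overfit} and $\E T=0$, we have $\eta\,\E\partial_sV^\eta\leq3m\eps-a\zeta K$. Summing over $\eta$ gives
\begin{align}
\E\,\partial_s(V^+-V^-)\leq6m\eps-2a\zeta K. \label{eq:slope}
\end{align}
On the other hand, $V^+$ and $V^-$ are close. Flipping $\eta$ changes \eqref{eq:loss} at a fixed $v$ by $4a\abs{h_0}\abs{\sum_t\xi_th_t-\zeta T}$ in modulus. So $\abs{V^+-V^-}$ is at most the sum of this quantity over the two minimizers. We have $\norm{\xi}_2\leq\sqrt{3K}\,m$ and $\E T^2\leq m$. For every fixed signal and large $m$, \eqref{eq:accurate} therefore yields
\[
\E\abs{V^+-V^-}\leq8a\big(\sqrt3\,mK\eps^2+\zeta\eps\sqrt m\big)\leq m\eps/4.
\]
As $s$ is uniform on $[0,\frac12]$, the left side of \eqref{eq:slope} is twice the expected increment of $V^+-V^-$ between $s=0$ and $s=\frac12$. It is thus at least $-m\eps$. We conclude that $2a\zeta K\leq7m\eps$, that is,
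\[
K\leq\frac{7m\sqrt\eps}{2a}<0.3\,m^{2/3}.
\]
This contradicts the choice of $K$.
\end{proof}

The exponent $3/2$ is attained, for every dictionary, by a convex penalty which is equivalent to the squared atomic norm. Put $p=1+1/\log N$ and
\begin{align}
f_\eps(v)=\eps m\cdot\inf\{\norm{c}_p^2:Dc=v\}. \label{eq:penalty}
\end{align}
Since $\norm{c}_p\leq\norm{c}_1\leq e\norm{c}_p$, we have $e^{-2}\eps m\norm{v}_\calA^2\leq f_\eps(v)\leq\eps m\norm{v}_\calA^2$.

We state the next two theorems for real scalars. A complex problem is reduced to a real one by adjoining the atoms $i\vphi_l$, and by replacing each measurement with $\sqrt2$ times its real or its imaginary part, chosen by a fair coin. This changes all parameters by bounded factors.

\begin{theo} \label{th:plsUpper}
Let $X$ be an $M$-ensemble for any dictionary, let $\norm{v_0}_\calA\leq1$, and allow a model error of level $\eps$. Let $v_*$ solve $(\calP_f)$ with $f=f_\eps$. If $m\geq M^2\eps^{-1}\log N$, then $\norm{v_*}_\calA\leq C$, $\E\norm{v_*-v_0}^2\leq C\eps$, and
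\[
\max_l\big(\E\abs{\sprod{v_*-v_0,\vphi_l}}^2\big)^{1/2}\leq C\Big(\eps+\frac{M^3\log N}{m\sqrt\eps}\Big).
\]
In particular, the right side is at most $2C\eps$ when $m\geq M^3\eps^{-3/2}\log N$.
\end{theo}

The proof is given in Section \ref{sec:plsProof}.

\subsection{The Linear Rate}

The bias in Theorem \ref{th:plsLower} arises because the same measurements are used for fitting the other atoms and for estimating the atom of interest. Splitting the measurements removes it.

\begin{theo} \label{th:linear}
In the setting of Theorem \ref{th:plsUpper}, let $m\geq M^2\eps^{-1}\log N$, and let $(A',b')$ be $m$ further independent measurements. Then
\[
\widetilde v=v_*+\tfrac1m A'^*(b'-A'v_*)\qquad\text{satisfies}\qquad\E\big(\norm{\widetilde v-v_0}_\calA^*\big)^2\leq C\eps^2.
\]
\end{theo}

\begin{proof}
Condition on $h=v_*-v_0$. Then $\sprod{\widetilde v-v_0,\vphi_l}$ is the average of $m$ independent copies of
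\[
\sprod{h,\vphi_l}-\sprod{\vphi_l,X}\big(\sprod{h,X}-z\big).
\]
This variable is centered, and its variance is at most $M^2(\norm{h}^2+\eps)$. It is bounded by $CM^2$, because $\norm{h}_\calA\leq C$. Bernstein's inequality and a union bound give
\[
\E\Big[\big(\norm{\widetilde v-v_0}_\calA^*\big)^2\,\Big\vert\,h\Big]\leq C\frac{M^2(\norm{h}^2+\eps)\log N}m+C\frac{M^4\log^2N}{m^2}.
\]
It remains to use $\E\norm{h}^2\leq C\eps$ and the bound on $m$.
\end{proof}

\begin{prop} \label{prop:linearLower}
Consider exact uniform Fourier samples on $G=\Z_2^d$. Let $K\leq n/4$ be a power of two, and fix any decoder.
\begin{enumerate}
\item If $m\leq K/2$, there is a signal with $\norm{v_0}_\calA=1$ for which $\abs{\sprod{v_*-v_0,\one}}\geq1/K$ with probability at least $1/4$.
\item If $m\leq\frac K4\log_2(n/K)$, there is a signal with $\norm{v_0}_\calA=1$ for which $\norm{v_*-v_0}_\calA^*\geq1/(2K)$ with probability at least $1/4$.
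\end{enumerate}
\end{prop}

\begin{proof}
Let $U$ be a subgroup of index $K$, so that its dimension is $d'=\log_2(n/K)\geq2$. For a character $\chi$, the function $\chi\one_U$ has coefficient $1/K$ at the $K$ characters that agree with $\chi$ on $U$, and zero at all others.

In the first case, no sample lies in $U$ with probability at least $1/2$, and then $\one_U$ and $-\one_U$ give the same data. In the second case, take $v_0=\chi\one_U$ with $\chi$ uniformly random. With probability at least $1/2$, at most $d'/2$ samples lie in $U$. Given such data, $v_0$ is uniform on a set of at least two signals at mutual distance $1/K$ in the norm $\norm{\cdot}_\calA^*$.
\end{proof}

We add some comments on the scope of these results.
\begin{itemize}
\item The bounds in the first two rows of the table match up to one factor $\log N$. For simultaneous recovery of all atoms by an arbitrary decoder, they match up to a constant when $M$ is bounded and $\eps\geq N^{-1/2}$.
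\item In Theorem \ref{th:set}, the ensemble is chosen after the decoder. The theorem says that no single set-based decoder is fast for all bounded isotropic ensembles. In Theorem \ref{th:plsLower}, the ensemble is chosen first.
\item The proof of Theorem \ref{th:plsLower} needs the model error. We do not determine the exponent of penalized least squares with exact data, beyond showing that it lies between $1$ and $3/2$.
\end{itemize}

\section{Atomic Norm Minimization With Uniform Fourier Samples} \label{sec:fourier}

One could hope that $(\calP_\calA)$ is faster for the standard ensembles than for the weighted one in Theorem \ref{th:set}. We now show that this fails for uniform sampling of the ordinary discrete Fourier transform and of the Walsh--Hadamard transform.

\subsection{A Missed Atom}

Our signal is a pure tone together with a tall, narrow spike train. The few samples that hit a spike fix the optimal value of $(\calP_\calA)$, and the other samples can be matched at no extra cost, without using the tone. The next lemma provides this matching. For a random function $\xi$ from a finite set $\Lambda$ to the unit circle, call $\lambda,\lambda'\in\Lambda$ \emph{decoupled} if
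\[
\E\,\xi(\lambda)^k\xi(\lambda')^l=\E\,\xi(\lambda)^k\cdot\E\,\xi(\lambda')^l\qquad\text{for all integers }\abs k,\abs l\leq2.
\]

\begin{lem} \label{lem:riesz}
Suppose that $\E\xi(\lambda)=0$ for all $\lambda$, and that either $\xi$ is real or $\E\xi(\lambda)^2=0$ for all $\lambda$. Suppose also that each $\lambda$ is decoupled from all but at most $B$ elements of $\Lambda$. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, and let $0<\beta\leq1/4$. With probability at least
\[
1-144\,m^3\beta^{-2}e^{8\beta^2m}B/\abs\Lambda,
\]
there is a probability vector $w$ on $\Lambda$ with $\sum_\lambda w(\lambda)\xi_j(\lambda)=\beta$ for $j=1,\dots,m$.
\end{lem}

The proof is in Section \ref{sec:rieszProof}. Below, $\sigma_1(v)$ denotes the distance in $\calH$ from $v$ to the nearest multiple of an atom.

\begin{theo} \label{th:fourier}
Let $n=2^d$ be sufficiently large, let $d\leq m\leq n^{1/10}$, and put
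\[
\eps=\frac1{32}\sqrt{\frac{\log n}m}.
\]
Consider $(\calP_\calA)$ with $m$ exact uniform Fourier samples on $G$. In each of the following cases, there are a signal $v_0$ and a character $\chi_0$ with $\norm{v_0}_\calA\leq1$ and $\sprod{v_0,\chi_0}\geq\eps$ that have the stated properties.
\begin{enumerate}
\item Let $G=\Z_2^d$ and $1\leq r\leq d/16$. Then $\sigma_1(v_0)^2\leq r/m$. With probability at least $1-2e^{-r/2}-o(1)$, every solution has $\sprod{v_*,\chi_0}=0$.
\item Let $G=\Z_n$. Then $\sigma_1(v_0)^2\leq1/m$. With probability at least $1/7$, every solution has $\sprod{v_*,\chi_0}\leq0$, and some solution has $\sprod{v_*,\chi_0}=0$.
\end{enumerate}
Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $m$ and $r$.
\end{theo}

\begin{proof}
Let $K$ be the power of two with $r\leq m/K<2r$ in the first case, and with $m\leq K<2m$ in the second. Let $U$ be a subgroup of index $K$, and let $U^\perp$ be the group of the $K$ characters that are trivial on $U$. Choose a character with $\chi_0(U)=\{\pm1\}$, and put
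\[
v_0=\tfrac12\one_U+2\eps\,\chi_0\,(1-\one_U).
\]
The coefficients of $v_0$ are $1/(2K)$ on $U^\perp$, $2\eps(1-1/K)$ at $\chi_0$, and $-2\eps/K$ on the rest of $\chi_0U^\perp$. All others vanish. Since $\eps\leq1/32$ and $K\geq2$, we get $\norm{v_0}_\calA\leq1$, $\sprod{v_0,\chi_0}\geq\eps$ and $\sigma_1(v_0)^2\leq1/(3K)$. This gives the bounds on $\sigma_1$.

Let $t_1,\dots,t_m$ be the sampling points. We condition on which of them lie in $U$, and on the positions of those. The others are then independent and uniform on $G\setminus U$. A character outside $U^\perp$ sums to zero on every coset of $U$, so it has mean zero on $G\setminus U$.

We will apply Lemma \ref{lem:riesz} to the samples outside $U$, with $\beta=4\eps$, $B\leq64m$ and $\abs\Lambda\geq n^{3/4}$. Since $e^{8\beta^2m}=n^{1/8}$ and $\beta^{-2}\leq64m$, the lemma then fails with probability at most $Cm^5n^{1/8-3/4}\leq Cn^{-1/8}$.

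\medskip
{\bf The group $\Z_2^d$.} Let $I=\{j:t_j\in U\}$. Its expected size is at most $d/8$, so Chernoff's bound gives $\abs I\leq d/4$ except with probability $e^{-d/24}$. The character $\chi_0$ takes both values $\pm1$ on $(t_j)_{j\in I}$, except with probability $2(1-\frac1{2K})^m\leq2e^{-r/2}$. Assume that both events occur, and let
\[
\Lambda=\{\chi:\chi(t_j)=1\text{ for all }j\in I\},\qquad\xi(\chi)=\chi(t)\chi_0(t),
\]
where $t$ is uniform on $G\setminus U$. Then $\abs\Lambda\geq n2^{-\abs I}\geq n^{3/4}$. For $\chi\in\Lambda$, the character $\chi\chi_0$ equals $-1$ at some point of $U$, so $\E\xi(\chi)=0$. If $\chi\chi'\notin U^\perp$, then the centered signs $\xi(\chi)$ and $\xi(\chi')$ are uncorrelated, and hence independent. We can thus take $B=K$.

With $w$ from the lemma, put $v=\frac12\sum_\chi w(\chi)\chi$. Then $v(t_j)=\frac12$ for $j\in I$, and $v(t_j)=\frac\beta2\chi_0(t_j)=2\eps\chi_0(t_j)$ for $j\notin I$. So $v$ is feasible, and the optimal value is at most $\frac12$.

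Let $v_*=\sum_\chi c_\chi\chi$ be any solution, and put $\nu_\chi=\abs I^{-1}\sum_{j\in I}\chi(t_j)$. Averaging the constraints with $j\in I$ gives
\begin{align}
\tfrac12=\sum_\chi c_\chi\nu_\chi\leq\norm{c}_1-(1-\abs{\nu_{\chi_0}})\abs{c_{\chi_0}}\leq\tfrac12-(1-\abs{\nu_{\chi_0}})\abs{c_{\chi_0}}. \label{eq:certificate}
\end{align}
Since $\abs{\nu_{\chi_0}}<1$, this forces $c_{\chi_0}=0$.

\medskip
{\bf The group $\Z_n$.} Consider the event that exactly one sample $t_*$ lies in $U$, and that $\chi_0(t_*)=-1$. As $\frac12<\frac mK\leq1$, its probability is
\[
\frac12\cdot\frac mK\Big(1-\frac1K\Big)^{m-1}\geq\frac12\cdot\frac mKe^{-m/K}\geq\frac{e^{-1/2}}4>0.15.
\]
On this event, let
\[
\Lambda=\{\chi:(\chi\overline{\chi_0})^2\notin U^\perp\},\qquad\xi(\chi)=\chi(t)\,\overline{\chi_0(t)}\,\overline{\chi(t_*)}.
\]
Squaring is two-to-one on the characters of $\Z_n$. So $\abs\Lambda\geq n-2K$, and clearly $\chi_0\notin\Lambda$. For $\chi\in\Lambda$ we have $\E\xi(\chi)=\E\xi(\chi)^2=0$. Two elements $\chi,\chi'$ are decoupled unless $(\chi\overline{\chi_0})^k(\chi'\overline{\chi_0})^l\in U^\perp$ for some $k,l\in\{\pm1,\pm2\}$. For given $\chi,k,l$, this holds for at most $2K$ characters $\chi'$. We can thus take $B=32K$.

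With $w$ from the lemma, $v=\frac12\sum_\chi w(\chi)\overline{\chi(t_*)}\,\chi$ is feasible and has atomic norm $\frac12$. Every feasible $\sum_\chi c_\chi\chi$ satisfies $\frac12=\sum_\chi c_\chi\chi(t_*)\leq\norm{c}_1$. Hence $v$ is a solution, and it does not contain $\chi_0$. For any solution, equality holds in the last inequality, so $c_\chi\chi(t_*)\geq0$ for all $\chi$. In particular $c_{\chi_0}\leq0$. Finally, $0.15-o(1)\geq1/7$ for large $n$.
\end{proof}

Together with Proposition \ref{prop:quadratic}, this shows that the coefficientwise error of basis pursuit has order exactly $\sqrt{\log n/m}$ in this range of $m$. From the same samples, the decoder of Theorem \ref{th:linear} has error of order $\log n/m$.

\subsection{Instance Optimality}

A decoder is \emph{$\ell_2$-instance optimal in probability} of order $k$ if, for every fixed signal, its error is with high probability at most a constant times the best $k$-term approximation error \cite{CDD}. Basis pursuit has this property with order $k\log(n/k)$ Gaussian or Bernoulli measurements \cite{Woj,DPW}. With Fourier samples it fails for $k=1$, and hence for every $k$, even when $m$ is a power of $n$.

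\begin{cor} \label{cor:instance}
Let $n=2^d$ be sufficiently large and $d\leq m\leq n^{1/10}$. For uniform Fourier sampling on $\Z_n$, there is a signal with $\sigma_1(v_0)>0$ such that, with probability at least $1/7$, every solution of $(\calP_\calA)$ obeys
\[
\norm{v_*-v_0}\geq\norm{v_*-v_0}_\calA^*\geq\tfrac1{32}\sqrt{\log n}\ \sigma_1(v_0).
\]
On $\Z_2^d$, for $1\leq r\leq d/16$, the same holds with the factor $\frac1{32}\sqrt{(\log n)/r}$ and with probability at least $1-2e^{-r/2}-o(1)$.
\end{cor}

\begin{proof}
In both cases of Theorem \ref{th:fourier}, the error at $\chi_0$ is at least $\eps$. Divide by the bound on $\sigma_1(v_0)$.
\end{proof}

Taking $r=\sqrt d$, we see that on $\Z_2^d$ basis pursuit misses, with probability tending to one, an atom that carries a fraction $1-o(1)$ of the energy of the signal.

\subsection{Component Separation}

We return to the setting of \cite[Proposition 4.1]{Flinth}. There, $\Phi=\Psi\cup\Theta$ is a union of two orthonormal bases with coherence $\kappa$, and $v_0$ is given by a decomposition of $\ell_1$-norm one. That proposition shows that an atom with coefficient at least $8\kappa$ occurs in every $\ell_1$-minimal decomposition consistent with the data, with high probability, provided that $m\gtrsim M^2\kappa^{-2}\log n$.

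\begin{cor} \label{cor:sep}
Let $n=2^d$ be sufficiently large, let $\kappa=2^{-k}$ with an integer $1\leq k\leq d/2$, and let
\[
d\leq m\leq\min\{2^{-16}\kappa^{-2}\log n,\ n^{1/10}\}.
\]
There are orthonormal bases $\Psi,\Theta$ of $\R^n$ with coherence $\kappa$, a $1$-ensemble for $\Psi\cup\Theta$, and a decomposition of $\ell_1$-norm one, with the following property. Some atom has coefficient at least $8\kappa$, but with probability $1-o(1)$ it occurs in no $\ell_1$-minimal decomposition consistent with the $m$ exact measurements.
\end{cor}

\begin{proof}
Let $\Psi$ be the characters of $\Z_2^d$, and let $\Theta=\{(-1)^Q\chi:\chi\in\Psi\}$, where $Q(t)=t_1t_2+\dots+t_{2k-1}t_{2k}$ in the coordinates of $t$. The nonzero Fourier coefficients of $(-1)^Q$ have modulus $2^{-k}$, so the coherence is $\kappa$. All atoms take the values $\pm1$, so uniform sampling is a $1$-ensemble.

Take the signal of Theorem \ref{th:fourier} with $r=d/16$, for which $\eps\geq8\kappa$. The feasible point constructed there still has $\ell_1$-norm $\frac12$. Inequality \eqref{eq:certificate} remains true with the additional atoms, since they too satisfy $\abs{\nu}\leq1$. Hence $\chi_0$ occurs in no minimizer. Rescaling the decomposition of $v_0$ in $\Psi$ to $\ell_1$-norm one only increases the coefficient of $\chi_0$.
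\end{proof}

The linear rate is available from another decoder. By Theorem \ref{th:linear} and Markov's inequality, $CM^2\kappa^{-1}\log n$ measurements give $\norm{\widetilde v-v_0}_\calA^*\leq\kappa$ with probability at least $0.99$. By \eqref{eq:coherence}, the atoms with $\abs{\sprod{\widetilde v,\vphi_l}}>2\kappa$ then include every atom whose coefficient exceeds $4\kappa$ in modulus, and none whose coefficient is zero.

\section{Appendix} \label{sec:proofs}

\subsection{Proof of Theorem \ref{th:plsUpper}} \label{sec:plsProof}

Let $\ell=\log N$ and $P(c)=\frac12\norm{c}_p^2$, where $p=1+1/\ell\in(1,2]$. The function $P$ is differentiable, and $\norm{\nabla P(c)}_\infty\leq\norm{c}_p$. We use its strong convexity \cite{BCL} in the form
\begin{align}
\sprod{\nabla P(c)-\nabla P(c'),c-c'}\geq(p-1)\norm{c-c'}_p^2\geq\frac{\norm{c-c'}_1^2}{e^2\ell}. \label{eq:strong}
\end{align}
For $I\subseteq\{1,\dots,m\}$, let $c^I$ be the unique minimizer of
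\[
J^I(c)=\frac1{2m}\sum_{j\notin I}\big(\sprod{Dc,X_j}-b_j\big)^2+\eps P(c).
\]
Put $h^I=Dc^I-v_0$ and $r_j^I=\sprod{h^I,X_j}-z_j$. We omit the superscript when $I$ is empty, and list the elements of $I$ otherwise. Thus $v_*=Dc$ and $h=v_*-v_0$.

\medskip
{\bf Step 1: Stability.} Comparing $c^I$ with a decomposition of $v_0$ of $\ell_1$-norm at most one gives
\[
\frac1m\sum_{j\notin I}(r_j^I)^2+\eps\norm{c^I}_p^2\leq2\eps.
\]
Hence $\norm{c}_p\leq\sqrt2$ and $\norm{v_*}_\calA\leq e\sqrt2$. By exchangeability, and since $m\geq2$,
\begin{align}
\E(r_j^I)^2\leq4\eps\qquad\text{if }\abs I\leq1\text{ and }j\notin I. \label{eq:residual}
\end{align}
For $j\notin I$, the gradient of $J^{I\cup\{j\}}$ vanishes at $c^{I\cup\{j\}}$, and it equals $-r_j^ID^*X_j/m$ at $c^I$. Since $\norm{D^*X_j}_\infty\leq M$, inequality \eqref{eq:strong} yields
\begin{align}
\norm{c^I-c^{I\cup\{j\}}}_1\leq\alpha\abs{r_j^I},\qquad\alpha:=\frac{e^2M\ell}{\eps m}. \label{eq:stable}
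\end{align}
The assumption on $m$ gives $M\alpha\leq e^2$. Thus $\abs{r_j^j}\leq(1+e^2)\abs{r_j}$, and $\E(r_j^j)^2\leq C\eps$. As $h^j$ is independent of $(X_j,z_j)$, we also have $\E(r_j^j)^2=\E\norm{h^j}^2+\E z^2$. Together with $\norm{h-h^j}\leq\alpha\abs{r_j}$, this proves $\E\norm{h}^2\leq C\eps$.

\medskip
{\bf Step 2: The error at one atom.} Fix an atom $\vphi$, and put
\[
g_j^I=\sprod{\vphi,X_j}\,r_j^I-\sprod{h^I,\vphi}.
\]
If $j\in I$, then $g_j^I$ has conditional mean zero given all samples other than the $j$-th. For any $I$ and $I'$, we have $\abs{g_j^I-g_j^{I'}}\leq2M^2\norm{c^I-c^{I'}}_1$. Write
\[
\sprod{h,\vphi}=\frac1m\sum_j\sprod{\vphi,X_j}r_j-\frac1m\sum_j(g_j-g_j^j)-\frac1m\sum_jg_j^j.
\]
By the optimality of $c$, the first term is a coordinate of $-\eps\nabla P(c)$, so its modulus is at most $\sqrt2\,\eps$. By \eqref{eq:residual} and \eqref{eq:stable}, the second term has $L^2$-norm at most $4M^2\alpha\sqrt\eps$.

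For the third term, we have $\E(g_j^j)^2\leq M^2\E(r_j^j)^2\leq CM^2\eps$. Let $j\neq k$. The variable $g_j^{jk}$ does not depend on the $k$-th sample, so it is orthogonal to both $g_k^k$ and $g_k^{jk}$. The same holds with $j$ and $k$ exchanged. Therefore
\[
\abs{\E g_j^jg_k^k}=\abs{\E(g_j^j-g_j^{jk})(g_k^k-g_k^{jk})}\leq4M^4\alpha^2\,\E\abs{r_k^j}\abs{r_j^k}\leq16M^4\alpha^2\eps.
\]
So the third term has $L^2$-norm at most $CM\sqrt{\eps/m}+4M^2\alpha\sqrt\eps$. Finally, $M\sqrt{\eps/m}\leq\eps$ and $M^2\alpha\sqrt\eps=e^2M^3\ell/(m\sqrt\eps)$. Adding the three bounds proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:riesz}} \label{sec:rieszProof}

Let $\mathcal K$ be the convex hull of the vectors $\Xi(\lambda)=(\xi_j(\lambda))_{j=1}^m$, $\lambda\in\Lambda$. We must show that $\beta\one\in\mathcal K$. Consider the at most $4m$ points
\[
u=\beta\one+\omega\beta e_j,\qquad j=1,\dots,m,
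\]
where $\omega\in\{\pm1\}$ if $\xi$ is real, and $\omega\in\{\pm1,\pm i\}$ otherwise.

It suffices to show that each of these points is at distance less than $\beta/\sqrt{2m}$ from $\mathcal K$. Indeed, if $\beta\one\notin\mathcal K$, there is a unit vector $y$ with $\re\sprod{x-\beta\one,y}\leq0$ for all $x\in\mathcal K$. One of the points $u$ has $\re\sprod{u-\beta\one,y}\geq\beta/\sqrt{2m}$, and so it is at least that far from $\mathcal K$.

Fix one of the points $u$. It satisfies $\norm{u}_\infty\leq\frac12$ and $\norm{u}_2^2\leq4\beta^2m$. Put $\vartheta=1$ if $\xi$ is real and $\vartheta=2$ otherwise, and define the Riesz product
\[
\rho(\lambda)=\prod_{j=1}^m\big(1+\vartheta\re(\overline{u_j}\,\xi_j(\lambda))\big)\geq0.
\]
The assumptions on the first two moments of $\xi(\lambda)$ give
\[
\E\rho(\lambda)=1,\qquad\E\rho(\lambda)\xi_j(\lambda)=u_j,\qquad\E\rho(\lambda)^2=\prod_j(1+\vartheta\abs{u_j}^2)\leq e^{8\beta^2m}.
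\]
Both $\rho(\lambda)$ and $\rho(\lambda)(\xi_j(\lambda)-u_j)$ are products, over the independent samples, of trigonometric polynomials of degree at most two in $\xi_k(\lambda)$. Their values at decoupled $\lambda$ and $\lambda'$ are therefore uncorrelated. For the remaining pairs we use the Cauchy--Schwarz inequality. With $\Gamma=e^{8\beta^2m}B/\abs\Lambda$, this yields
\[
\E\Big\vert\frac1{\abs\Lambda}\sum_\lambda\rho(\lambda)-1\Big\vert^2\leq\Gamma,\qquad\E\Big\Vert\frac1{\abs\Lambda}\sum_\lambda\rho(\lambda)\big(\Xi(\lambda)-u\big)\Big\Vert_2^2\leq4m\Gamma.
\]
By Chebyshev's inequality, outside an event of probability $4\Gamma+32m^2\Gamma/\beta^2\leq36m^2\Gamma/\beta^2$, the average of $\rho$ is at least $\frac12$ and the second average has norm less than $\beta/(2\sqrt{2m})$. In that case, the point
\[
\sum_\lambda\rho(\lambda)\Xi(\lambda)\Big/\sum_\lambda\rho(\lambda)\ \in\ \mathcal K
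\]
is at distance less than $\beta/\sqrt{2m}$ from $u$. A union bound over the points $u$ completes the proof. \qed

\end{document}
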